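# Complete Distributions for Wasserstein Identity Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $L_1$-distance, identity testing reduces to uniformity testing by a random relabeling of each sample. We ask whether such a reduction exists in Wasserstein distance, and which distributions can serve as its target. We call these targets complete.

On a class of spaces that includes convex bodies, regular trees and balls in the Heisenberg group, we prove that a distribution is complete if and only if it is not singular with respect to the uniform one. On every convex body in $\mathbb R^n$, the reduction to uniformity testing shrinks distances by a factor of at most $e(n+1)$, and no target achieves a factor below $n/22$. On the hypercube we determine the best factor for each target up to a logarithm. For the $k$th Wasserstein distance with $k>1$, no distribution on a convex body is complete.

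**Keywords:** Identity Testing, Uniformity Testing, Reductions, Wasserstein Distance.

## 1 Introduction

In identity testing we know a distribution $p$ and receive samples from an unknown distribution $q$. We must tell $q=p$ from the case where $q$ is far from $p$. Uniformity testing is the case of uniform $p$.

In $L_1$-distance this special case contains the whole problem. Building on Diakonikolas and Kane (2016), Goldreich (2016) gave, for each $p$ on $[N]$, a random map that turns $p$ into the uniform distribution on $O(N)$ points and preserves distances up to a constant. The map acts on one sample at a time, so it remains useful when the tester is constrained, for example by privacy (Aliakbarpour et al., 2017).

Deng, Li and Wu (2017) studied both problems in Wasserstein distance on a metric space. They bounded the worst-case sample complexity in terms of nets, and obtained the complexity of uniformity testing on the hypercube from a separate instance bound. The two answers agree up to logarithms. In this paper we ask whether a reduction lies behind the agreement.

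Throughout, $(X,d)$ is a compact metric space.

**Definition 1 (Wasserstein Identity Testing).** Let $\mathrm W(p,q)$ be the minimum of $\mathbb E\,d(x,y)$ over couplings of $p$ and $q$. The problem $\mathrm{WIT}(p,\varepsilon)$ is to distinguish $q=p$ from $\mathrm W(p,q)\ge\varepsilon$ with probability at least $2/3$, given samples from $q$.

**Definition 2 (Filter, Loss, Completeness).** A *filter* from $p$ to $u$ is a Markov kernel $K$ on $X$ with $pK=u$. Its *loss* is the least $L\le\infty$ such that
$$\mathrm W(u,qK)\ge \mathrm W(p,q)/L\qquad\text{for every distribution }q .$$
Let $L(u)$ be the supremum over $p$ of the infimum of the losses of filters from $p$ to $u$. We call $u$ *complete* if $L(u)<\infty$.

**Reducing versus Testing.** A filter of loss $L$ turns any tester for $\mathrm{WIT}(u,\varepsilon/L)$ into a tester for $\mathrm{WIT}(p,\varepsilon)$ with the same number of samples, for all $\varepsilon$ at once. This says more than an agreement of rates, which has to be established anew in every model. The difficulty is geometric. A filter must spread out the heavy parts of $p$ without pushing other parts together, at every scale, and it has only the room that $X$ provides.

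**The Magnification Method.** Our main filter flattens $p$ on the balls where it is too heavy. This erases the position of a sample inside such a ball. The balls have small total volume, so we can store greatly magnified copies of them elsewhere. A copy magnified by a factor $m$ needs to be visited only with probability about $1/m$. The copies have heavy balls of their own, so we repeat, and the costs form a geometric series.

### 1.1 Main Contributions

Our first contribution is a classification of the complete distributions. Let $B(x,r)$ denote a closed ball in $X$.

**Definition 3 (Scaling Condition).** Normalize $X$ to have diameter $1$, and let $\mu$ be a distribution on $X$. The triple $(X,d,\mu)$ satisfies the *scaling condition* if there are $s>0$ and $C\ge1$ such that, for all $x,y\in X$ and $r,R\in(0,1]$:

- (a) $C^{-1}r^s\le\mu(B(x,r))\le Cr^s$;
- (b) some Borel map $\phi:B(x,r)\to B(y,R)$ satisfies $d(\phi(a),\phi(b))\ge \frac{R}{Cr}\,d(a,b)$ for all $a,b$.

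**Why the Scaling Condition?** Part (a), Ahlfors regularity, makes $\mu$ a uniform distribution of dimension $s$. Part (b) says that each ball has room for a rescaled copy of any other. A convex body with its uniform distribution $\mathcal U$ satisfies both, with homotheties as the maps. So do the binary tree $\{0,1\}^{\mathbb N}$, with prefix replacements, and a ball in the Heisenberg group, with translations and dilations. The doubling condition of Deng, Li and Wu would not suffice (Remark 14).

**Theorem 4.** *Under the scaling condition, a distribution $u$ is complete if and only if it is not singular with respect to $\mu$.*

Thus the uniform distribution is complete. So is a distribution that is mostly atomic and spreads its remaining mass evenly over a nowhere dense set of positive measure. The next statement follows at once.

**Corollary 5.** *Assume the scaling condition. Consider any testing model that is closed under applying a fixed Markov kernel to each sample independently, and let $m(p,\varepsilon)$ be the sample complexity of $\mathrm{WIT}(p,\varepsilon)$ in it. For every non-singular $u$ there is a constant $L$, independent of $\varepsilon$ and of the model, such that*
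$$m(u,\varepsilon)\le\sup_p m(p,\varepsilon)\le m(u,\varepsilon/L).$$

This covers any prescribed error probabilities, central and local differential privacy, and limits on the bits communicated per sample.

Our second contribution is the optimal dependence on the dimension in Euclidean space.

**Theorem 6.** *For every $n\ge1$ and every convex body $X\subset\mathbb R^n$,*
$$\frac n{22}\le\inf_uL(u)\le L(\mathcal U)\le e(n+1).$$

Hence the uniform distribution is the best target up to a universal constant. We also give an instance bound for each target.

**Theorem 7.** *Let $X=[0,1]^n$, let $\rho$ be the density of the absolutely continuous part of $u$, and suppose that $Z=\big(\int\rho^{n/(n+1)}\big)^{(n+1)/n}$ is positive. Then, with positive constants depending only on $n$,*
$$\frac{c_n}{Z}\le L(u)\le\frac{C_n}{Z}\log^{1+1/n}\frac eZ .$$

Finally, we show that the proof of Theorem 6 cannot work on trees (Proposition 15), and that completeness on convex bodies is special to the first Wasserstein distance (Proposition 16).

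### 1.2 Other Related Work

Do Ba et al. (2011) and Deng, Li and Wu (2017) test in Wasserstein distance by running $L_1$ testers at logarithmically many scales. Lee, Kim and Park (2026) refine this approach and remove the logarithmic gaps on $[0,1]^n$ for $n\ne4$, also under differential privacy. For $n=4$ they obtain matching non-private bounds under a bounded density assumption. Corollary 5 identifies hardest instances in every dimension, including cases where those bounds do not match. We know of no earlier reduction from Wasserstein identity testing to Wasserstein uniformity testing.

The closest geometric work concerns Lipschitz surjections. Gáspár (2026) solved a problem of Laczkovich by showing, with proximal maps, that every set of positive measure in $\mathbb R^n$ has a Lipschitz map onto a cube. On convex bodies, the "if" part of Theorem 4 can also be deduced from his theorem together with our Theorem 6. Our proof does not use his theorem. It applies to tree-like spaces as well, where Lipschitz surjections are much more rigid (Balka and Keleti, 2023).

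The tools we use are classical. Magnification combines a Calderón–Zygmund decomposition with the iteration from the proof of the open mapping theorem. The upper bound in Theorem 6 uses the displacement interpolation of McCann (1997) and its standard Lipschitz estimate (Villani, 2009, Chapter 8). The lower bounds use an extreme point argument familiar from the theory of widths.

## 2 Preliminary

All sets, maps and kernels are Borel. A kernel $K$ acts on measures by $\lambda K=\int K(x,\cdot)\,d\lambda(x)$ and on functions by $Kg(x)=\int g(y)K(x,dy)$. Maps are regarded as kernels, so $\lambda\phi$ is the push-forward of $\lambda$ by $\phi$. We write $\lambda|_E$ for a restriction, and $|E|$ for the Lebesgue measure of $E\subset\mathbb R^n$. A *well separated $r$-net* of a set is a maximal subset whose points are more than $r$ apart.

We use the following standard facts (Villani, 2009; Heinonen, 2001).

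- $\mathrm W(p,q)=\sup\int f\,d(p-q)$, where $f$ ranges over $1$-Lipschitz functions.
- A real Lipschitz function on a subset extends to the whole space with the same constant.
- A family of balls of bounded radii has a disjoint subfamily whose five-fold enlargements cover its union (Vitali's lemma).
- The Lebesgue density theorem holds for any $\mu$ satisfying (a).

Call a kernel $K$ *$\Lambda$-decodable* if for every $1$-Lipschitz $f$ there is a $\Lambda$-Lipschitz $g$ with $Kg=f$ at every point of $X$.

**Lemma 8.** *If $K$ is $\Lambda$-decodable and $pK\le Au$, then some filter from $p$ to $u$ has loss at most $A\Lambda$.*

*Proof.* Put $K'(x,\cdot)=A^{-1}K(x,\cdot)+(u-A^{-1}pK)$. This is a Markov kernel with $pK'=u$ and $qK'-u=A^{-1}(q-p)K$. For $f$ and $g$ as above,
$$\int f\,d(q-p)=A\int g\,d(qK'-u)\le A\Lambda\,\mathrm W(u,qK').\qquad\blacksquare$$

**Lemma 9.** *Assume (a). If a finite measure $\nu$ satisfies $\nu(B(x,r))\le Tr^s$ for all $x\in G$ and $r>0$, then $\nu|_G\le5^sCT\mu$.*

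*Proof.* Let $O$ be open. Apply Vitali's lemma to the balls of radius at most $1$ that are centered in $G$ and contained in $O$. If $r_i$ are the selected radii, then $\nu(G\cap O)\le\sum T(5r_i)^s\le5^sCT\mu(O)$. Outer regularity of $\mu$ finishes the proof. ∎

The *quantization error* $e_N(u)$ is the infimum of $\int d(x,S)\,du(x)$ over sets $S$ of at most $N$ points.

**Theorem 10 (Zador's theorem; Graf and Luschgy, 2000, Theorem 6.2).** *For $u$ and $Z$ as in Theorem 7, $N^{1/n}e_N(u)\to Q_nZ$ as $N\to\infty$, where $Q_n\in(0,\infty)$ depends only on $n$.*

## 3 Complete Distributions

We prove the two directions of Theorem 4 first, and then turn to the quantitative results.

### 3.1 The Upper Bound

Assume the scaling condition and fix a point $o\in X$. The upper bound in (a) holds trivially for $r>1$ too. The next lemma describes one round of the construction. The kernel $M$ flattens the input, and the map $\Phi$ magnifies what $M$ erases.

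**Lemma 11.** *For each $\eta\in(0,1)$ there are $A,\delta>0$, depending only on $\eta,C,s$, with the following property. For every distribution $\lambda$ and every set $E$ with $\mu(X\setminus E)\le\delta$, there are a Markov kernel $M$ and a map $\Phi:X\to X$ such that:*

1. *$\lambda M\le A\,\mu|_E$;*
2. *every $1$-Lipschitz $f$ can be written as $f=Mf+f'\circ\Phi$, where $f'$ is $\eta$-Lipschitz and $f'(o)=0$.*

*Proof.* Set
$$m=6C/\eta,\quad T=5C(4m)^s,\quad T'=5^sCT,\quad \delta=1/(2T'),\quad A=3T'.$$
The measure $\nu=\lambda+\delta^{-1}\mu|_{X\setminus E}$ has mass at most $2$. Call $B(x,r)$ *heavy* if $\nu(B(x,r))>Tr^s$. Heavy balls have bounded radii. So at each center of a heavy ball we can choose a heavy ball whose five-fold enlargement is not heavy.

Vitali's lemma selects disjoint balls $B_i=B(x_i,r_i)$ among the chosen ones, such that the balls $5B_i=B(x_i,5r_i)$ cover all these centers. We have $\sum r_i^s\le2/T$, so we may assume $r_1\ge r_2\ge\cdots$. Put
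$$Q_i=5B_i\setminus\bigcup_{j<i}5B_j,\qquad G=X\setminus\bigcup_iQ_i .$$

*Flattening.* No heavy ball is centered in $G$, so $\nu|_G\le T'\mu$ by Lemma 9. Hence $\mu(G\setminus E)\le\delta\nu(G\setminus E)\le\frac12\mu(G\setminus E)$, which forces $\mu(G\setminus E)=0$. Also $\nu(5B_i)\le T(5r_i)^s\le T'\mu(B_i)$. This gives
$$\lambda(Q_i)\le T'\mu(B_i),\qquad \mu(B_i\setminus E)\le\tfrac12\mu(B_i).$$
Let $M$ fix each point of $G$, and send each point of $Q_i$ to a sample from $\mu$ conditioned on $B_i\cap E$. Since the $B_i$ are disjoint,
$$\lambda M\le T'\mu|_G+2T'\sum_i\mu|_{B_i\cap E}\le A\,\mu|_E .$$

*Magnifying.* Let $R_i=mr_i$. Then $C\sum(4R_i)^s\le2/5$, and in particular $5r_i\le R_i<1$. Choose successively
$$y_i\notin B(o,4R_1)\cup\bigcup_{j<i}B(y_j,4R_j).$$
This is possible because the excluded set has measure at most $4/5$. Let $\Phi=o$ on $G$. On $Q_i$, let $\Phi$ be the map from $5B_i$ to $B(y_i,R_i)$ given by (b).

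The function $h=f-Mf$ vanishes on $G$. On $Q_i$ it equals $f$ minus a constant, and $|h|\le6r_i$. We compare its values with distances between images.

- If $a,b\in Q_i$, then $|h(a)-h(b)|\le d(a,b)\le(5C/m)\,d(\Phi(a),\Phi(b))$.
- If $a\in Q_j$ and $b\in Q_i$ with $j<i$, then $|h(a)-h(b)|\le12r_j$ and $d(\Phi(a),\Phi(b))\ge2R_j$.
- If $a\in Q_i$, then $|h(a)|\le6r_i$ and $d(\Phi(a),o)\ge R_i$.

In each case the ratio is at most $\eta$. So $f'(\Phi(x))=h(x)$ and $f'(o)=0$ define an $\eta$-Lipschitz function, which we extend to $X$. ∎

We now run infinitely many rounds, and give each round its own ball in the output space.

**Lemma 12.** *There are $\delta_1,C_2>0$, depending only on $C,s$, with the following property. Suppose that $z\in X$, $r_0\in(0,1]$, and*
$$\mu(B(z,r)\setminus E)\le\delta_1r^s\qquad\text{for all }0<r\le2r_0. \tag{1}$$
*Then for every $p$ there is a $(C_2/r_0)$-decodable kernel $K$ with $pK\le C_2r_0^{-s}\mu|_E$.*

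*Proof.* Set $a=(2C^2)^{-1/s}$, $\theta=a/8$ and $\eta=\theta^{s+1}$, and take $A,\delta$ from Lemma 11. For $k\ge0$ put
$$r_k=\theta^kr_0,\qquad t_k=ar_k/2,\qquad w_k=(1-\theta^s)\theta^{ks}.$$
The weights $w_k$ sum to $1$.

*The output balls.* By (a), there is a point $z_k$ with $ar_k<d(z,z_k)\le r_k$. Every point of $D_k=B(z_k,t_k)$ is at distance between $t_k$ and $2r_k$ from $z$. Since $2r_{k+1}=t_k/2$,
$$d(D_k,D_j)\ge t_k/2\qquad\text{for }j>k. \tag{2}$$

By (b), there is a map $\phi_k:X\to D_k$ with $d(\phi_k(x),\phi_k(y))\ge t_kd(x,y)/C$. The preimage of a ball of radius $r$ has diameter at most $2Cr/t_k$, and hence measure at most $C(2Cr/t_k)^s$. Lemma 9 gives
$$\mu\phi_k\le C_1t_k^{-s}\mu|_{D_k} \tag{3}$$
with $C_1=C_1(C,s)$. By (1) and (3), the set $E_k=\phi_k^{-1}(E)$ satisfies $\mu(X\setminus E_k)\le C_1(4/a)^s\delta_1$. Choose $\delta_1$ so that this bound equals $\delta$.

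*The kernel.* Let $p_0=p$. Given $p_k$, apply Lemma 11 to $(p_k,E_k)$ to obtain $(M_k,\Phi_k)$, and let $p_{k+1}=p_k\Phi_k$. The kernel $K$ is as follows.

> **Algorithm 1: Magnification**
>
> **Input:** a point $x_0\in X$.
>
> 1. Choose $k\ge0$ with probability $w_k$.
> 2. For $j=0,\dots,k-1$, set $x_{j+1}=\Phi_j(x_j)$.
> 3. Draw $y$ from $M_k(x_k,\cdot)$ and **return** $\phi_k(y)$.

The $D_k$ are disjoint and $w_kt_k^{-s}\le t_0^{-s}$. So by (3),
$$pK=\sum_kw_k\,p_kM_k\phi_k\le AC_1\sum_kw_kt_k^{-s}\mu|_{D_k\cap E}\le AC_1t_0^{-s}\mu|_E .$$

*Decoding.* Let $f_0$ be $1$-Lipschitz. Kernels preserve constants, so we may assume $f_0(o)=0$. Lemma 11 gives $\eta^k$-Lipschitz functions $f_k$ that vanish at $o$ and satisfy $f_k=M_kf_k+f_{k+1}\circ\Phi_k$. Since $|f_k|\le\eta^k$, we have, for every input $x_0$,
$$f_0(x_0)=\sum_{k\ge0}M_kf_k(x_k). \tag{4}$$

Define $g(\phi_k(y))=f_k(y)/w_k$, and let $\Lambda=1/(w_0t_0)$. Then $\eta^k/w_k=\Lambda t_k$. So on $\phi_k(X)$ the function $g$ is $C\Lambda$-Lipschitz and $|g|\le\Lambda t_k$. By (2), it is $\max(C,4)\Lambda$-Lipschitz on the union of these sets. Extend it to $X$. Equation (4) says that $Kg=f_0$. ∎

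*Proof of the "if" part of Theorem 4.* If $u$ is not singular, then $u\ge c\,\mu|_E$ for some $c>0$ and some $E$ with $\mu(E)>0$. At a density point $z$ of $E$, condition (1) holds for some $r_0$. Lemmas 12 and 8 give $L(u)\le C_2^2/(c\,r_0^{s+1})$. ∎

### 3.2 Lower Bound over General Metric Spaces

All our lower bounds on the loss come from the next lemma. It holds in every compact metric space.

**Lemma 13.** *Let $p$ be uniform on $2N$ points at mutual distance at least $r$, and let $K$ be a filter from $p$ to $u$. Let $V$ be a linear space of bounded functions that contains the constants and has dimension at most $N$. Then there is a distribution $q$ on the same points, at total variation distance at least $1/4$ from $p$, such that $\sigma=qK-u$ satisfies*
$$|\sigma|\le u\qquad\text{and}\qquad\int v\,d\sigma=0\ \text{ for all }v\in V.$$
*Consequently, if every $1$-Lipschitz function is within $\Delta$ of $V$ in $L_1(u)$, then $L(u)\ge r/(4\Delta)$. In particular, $L(u)\ge r/(4e_N(u))$.*

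*Proof.* Call the points $x_i$. The polytope
$$\Big\{\xi\in[-1,1]^{2N}:\ \sum_i\xi_i\,Kv(x_i)=0\ \text{ for all }v\in V\Big\}$$
contains $0$ and is cut out of the cube by at most $N$ equations. Hence it has a vertex $\xi$ with at least $N$ coordinates equal to $\pm1$. Taking $v=1$ shows that $\sum\xi_i=0$. The distribution $q(x_i)=(1+\xi_i)/(2N)$ has the stated properties, since $|q-p|\le p$.

Now $\mathrm W(p,q)\ge r/4$. On the other hand, $\int g\,d\sigma\le\int|g-v|\,du$ for all $v\in V$, so $\mathrm W(u,qK)\le\Delta$. For the last claim, let $V$ consist of the functions that are constant on the Voronoi cells of a set of at most $N$ points. ∎

*Proof of the "only if" part of Theorem 4.* Let $u$ be singular and fix $\gamma\in(0,1)$. Choose a compact set $F$ with $\mu(F)=0$ and $u(F)\ge1-\gamma$.

By (a), a well separated $r$-net of $X$ has at most $C(2/r)^s$ points. The measure of the $r$-neighborhood of $F$ tends to $0$ with $r$, so a well separated $\gamma r$-net of $F$ has $o(r^{-s})$ points. For small $r$, the union of the two nets has $N\le2C(2/r)^s$ points, and it shows that $e_N(u)\le2\gamma r$.

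Let $c=\frac12(4C^2)^{-1/s}$. By (a), a well separated $cr$-net of $X$ has at least $2N$ points. Lemma 13 gives $L(u)\ge c/(8\gamma)$, and $\gamma$ was arbitrary. ∎

Filters compose, and their losses multiply. So when $u$ is singular, even $\mu$ has no filter of finite loss to $u$.

**Remark 14.** The space $\{0\}\cup\{1/j:j\ge1\}\subset\mathbb R$ carries a doubling distribution, with masses proportional to $j^{-2}$. Yet it has no complete distribution. Its well separated $r$-nets have $\Theta(r^{-1/2})$ points, so the proof above applies to every $u$, with $F$ finite.

### 3.3 Optimal Loss Provided Convexity

Magnification gives a poor dependence on the dimension. On a convex body we use a different filter. It moves each sample most of the way toward a uniform point along an optimal coupling.

*Proof of the upper bound in Theorem 6.* Apply Kantorovich duality to the cost $-\langle x,y\rangle$ (Villani, 2009, Theorem 5.10). It gives continuous functions $\varphi,\psi$ on $X$, with $\psi(x)=\max_{y\in X}(\langle x,y\rangle-\varphi(y))$, and a coupling of $p$ and $\mathcal U$ concentrated on the compact set
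$$\Gamma=\{(x,y)\in X^2:\psi(x)+\varphi(y)=\langle x,y\rangle\}.$$
Every section $\Gamma_x=\{y:(x,y)\in\Gamma\}$ is nonempty. Let $J(x,\cdot)$ be the conditional law of $y$ given $x$. On the $p$-null set where this law is not concentrated on $\Gamma_x$, replace it by the point mass at the lexicographically first point of $\Gamma_x$.

Let $t=1/(n+1)$ and $S(x,y)=tx+(1-t)y\in X$. On input $x$, the kernel $K$ draws $y$ from $J(x,\cdot)$ and returns $S(x,y)$.

The definition of $\Gamma$ gives $\langle x-x',y-y'\rangle\ge0$ for $(x,y),(x',y')\in\Gamma$. Therefore
$$\|S(x,y)-S(x',y')\|^2\ge t^2\|x-x'\|^2+(1-t)^2\|y-y'\|^2 .$$
So on $S(\Gamma)$ the maps $T_1:S(x,y)\mapsto x$ and $T_2:S(x,y)\mapsto y$ are well defined, with Lipschitz constants at most $1/t$ and $1/(1-t)$.

Extending $f\circ T_1$ to $X$ shows that $K$ is $(1/t)$-decodable. If $x$ has law $p$, then $y$ is uniform. So for every compact $H\subset X$,
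$$pK(H)\le\mathcal U\big(T_2(H\cap S(\Gamma))\big)\le(1-t)^{-n}\,\mathcal U(H).$$
By Lemma 8, $L(\mathcal U)\le t^{-1}(1-t)^{-n}=(n+1)(1+1/n)^n\le e(n+1)$. ∎

For the lower bound, piecewise constant functions approximate too crudely to reveal the dimension. We use low frequencies instead.

*Proof of the lower bound in Theorem 6.* Write $u=\rho\,dx+u_{\rm s}$ with $u_{\rm s}$ singular. Fix $\gamma>0$ and a compact null set $F\subset X$ with $u_{\rm s}(X\setminus F)\le\gamma$. Partition $\mathbb R^n$ into grid cubes of side $h$, and let $h\to0$. Then $(1+o(1))|X|h^{-n}$ cubes meet $X$. The function $\rho_h$ obtained by averaging $\rho$ over each cube tends to $\rho$ in $L_1(\mathbb R^n)$.

Identify a cube with $[0,h)^n$. The functions $\prod_i\cos(\pi k_ix_i/h)$, for $k\in\mathbb Z_{\ge0}^n$, form an orthogonal basis on it. Let $\Pi$ be the projection onto those with $\sum k_i\le n$. Their number is $\binom{2n}n\le4^n/2$.

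Let $g$ be $1$-Lipschitz, extended to $\mathbb R^n$. Let $\hat g(k)$ be its orthonormal coefficients with respect to normalized volume on the cube. Integration by parts and Bessel's inequality for each partial derivative give
$$\sum_k(\pi\|k\|/h)^2\,\hat g(k)^2\le1 .$$
Each discarded $k$ has $\|k\|^2\ge\sum k_i>n$. Hence the average of $|g-\Pi g|$ over the cube is at most $h/(\pi\sqrt n)$. Also $|g-\Pi g|\le C_nh$ pointwise, because $\Pi$ fixes constants and its norm on $L_\infty$ depends only on $n$.

Let $V$ consist of the functions on $X$ with the following two properties:

- off $F$, they agree on each cube with a function in the range of $\Pi$;
- on $F$, they are constant on the Voronoi cells of a fixed well separated $\gamma h$-net of $F$.

This net has $o(h^{-n})$ points. So $N=\dim V$ satisfies $2N\le(1+o(1))|X|(4/h)^n$. The distance from $g$ to $V$ in $L_1(u)$ is at most
$$\Delta=\frac h{\pi\sqrt n}+\gamma h+C_nh\big(\|\rho-\rho_h\|_1+\gamma\big).$$

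The unit ball has volume $\omega_n<(2\pi e/n)^{n/2}$. Let $r=h\sqrt n/(4\sqrt{2\pi e})$. A well separated $r$-net of $X$ has at least $|X|/(\omega_nr^n)$ points, which exceeds $2N$ for small $h$. Apply Lemma 13, and let $h\to0$ and then $\gamma\to0$. We obtain
$$L(u)\ge\frac{\pi n}{16\sqrt{2\pi e}}>\frac n{22}.\qquad\blacksquare$$

### 3.4 Nearly Optimal Instance Loss on the Hypercube

*Proof of Theorem 7.* The cube contains $2N$ points at mutual distance at least $c_nN^{-1/n}$. So the lower bound follows from Lemma 13 and Theorem 10.

For the upper bound, we first show that
$$L(u)\le\frac{C_n}{t\,|E|^{1+1/n}}\qquad\text{whenever } t>0 \text{ and } E=\{\rho>t\}\text{ has positive measure}. \tag{5}$$
By the Hardy–Littlewood maximal inequality, there is $\delta_0=\delta_0(n)>0$ such that every set $E'\subset X$ with $|E'|\ge1-\delta_0$ satisfies (1) at some point $z$, for all radii. For such a set and any $p$, Lemma 12 gives a $C_n$-decodable kernel $K$ with $pK\le C_n\,\mathcal U|_{E'}$. We map $E$ onto such a set by a standard random covering argument.

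Choose $\ell$ with $1/\ell$ an integer and $\frac c2|E|^{1/n}\le\ell\le c|E|^{1/n}$, where $c=c(n)$ is small. Cut $X$ into closed cubes of side $\ell$, and sort them into $2^n$ classes by the parities of their indices. Some class $\mathcal Q$ has $\sum_{Q\in\mathcal Q}|E\cap Q|\ge2^{-n}|E|$. Its cubes are at least $\ell$ apart.

On a cube $Q\in\mathcal Q$ with lowest corner $c_Q$, define
$$\Psi(y)=(y-c_Q)/\ell+z_Q .$$
Take $z_{Q_0}=0$ for one cube $Q_0$, and take the other shifts independent and uniform in $[-1,1]^n$. The map $\Psi$ has values in $[-1,2]^n$, so it is $(3\sqrt n/\ell)$-Lipschitz on the union of the cubes.

For $Q\ne Q_0$, a given $x\in X$ lies in $\Psi(E\cap Q)$ with probability $|E\cap Q|/(2\ell)^n$. It lies in none of these sets with probability at most $\exp(1-(4c)^{-n})$, which is below $\delta_0$ for small $c$. Fix shifts for which $E'=X\cap\bigcup_Q\Psi(E\cap Q)$ has measure at least $1-\delta_0$.

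Define a right inverse $H:X\to X$ of $\Psi$ as follows. A point of $E'$ goes to its preimage in the first set $E\cap Q$ that contains one. Any other point goes to its preimage in $Q_0$. Then
$$(\mathcal U|_{E'})H\le\ell^{-n}\,\mathcal U|_E\le\ell^{-n}t^{-1}u .$$
The kernel that applies $K$ and then $H$ is $(C_n/\ell)$-decodable, since a decoder $g$ for $K$ can be replaced by an extension of $g\circ\Psi$. Lemma 8 now gives (5).

Put $\beta=n/(n+1)$ and $a=\sup_t t\,|\{\rho>t\}|^{1/\beta}$. By (5), $L(u)\le C_n/a$. We have $Z\le1$ and
$$Z^\beta=\beta\int_0^\infty t^{\beta-1}|\{\rho>t\}|\,dt,\qquad|\{\rho>t\}|\le\min\{1,\ (a/t)^\beta,\ 1/t\}.$$
Define $t_0<t_1$ by $t_0^\beta=n\,t_1^{\beta-1}=Z^\beta/4$. The ranges $t<t_0$ and $t>t_1$ each contribute at most $Z^\beta/4$ to the integral. Hence
$$Z^\beta/2\le a^\beta\log(t_1/t_0)\le C_n\,a^\beta\log(e/Z),$$
which proves the upper bound. ∎

When $u$ is uniform on a set $E$, we have $a=Z=|E|^{1/n}$, and the logarithm disappears.

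### 3.5 Two Obstructions

The filter in Theorem 6 is decoded by a single Lipschitz map $T_1$, which recovers the input from the output of $K$. Any such construction with $pK\le A\mu$ implies $p\le A\,\mu T_1$. On a tree this is impossible, although $\mu$ is complete by Theorem 4. The proof uses the weakness of betting strategies with integer wagers, an idea from algorithmic randomness (Barmpalias et al., 2016).

**Proposition 15.** *Let $X=\{0,1\}^{\mathbb N}$ with $d(x,y)=2^{-j}$, where $j$ is the length of the common prefix, and let $\mu$ be the law of fair bits. There is a distribution $p$ such that $p\le A\,\mu T$ holds for no constant $A$ and no Lipschitz map $T:X\to X$.*

*Proof.* Let $p_b$ be the law of independent bits of mean $(1+b)/2$, and let $p=\sum_{j\ge1}2^{-j}p_{2^{-j}}$. Suppose that $p\le A\,\mu T$, where $T$ is $2^k$-Lipschitz and $k\ge0$ is an integer.

The first $j$ bits of $T(x)$ depend only on the first $j+k$ bits of $x$. So for the cylinder $[w]$ of a word $w$ of length $j$, the number $Y(w)=2^{j+k}\mu(T^{-1}[w])$ is an integer. It equals $2^k$ at the empty word.

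Fix $b=2^{-i}$ with $8b\,2^k<1$. By assumption, $Y(w)$ is at least a positive constant times the likelihood ratio $2^jp_b([w])$. Hence $Y>0$, and $Y\to\infty$ along $p_b$-almost every sequence.

We can write $Y(w1)=(1+y)Y(w)$ and $Y(w0)=(1-y)Y(w)$ with $|y|\le1$. Since $\sqrt{1+y}\le1+y/2-y^2/16$, one step under $p_b$ multiplies $\sqrt Y$ by at most $1+b|y|/2-y^2/16$ in expectation. If $Y(w)\le1/(8b)$, integrality forces $y=0$ or $|y|\ge8b$, so this factor is at most $1$.

Thus $\sqrt Y$ is a supermartingale until $Y$ exceeds $1/(8b)$. That event therefore has probability at most $\sqrt{8b\,2^k}<1$, which contradicts $Y\to\infty$. ∎

Let $\mathrm W_k(p,q)$ be the minimum of $(\mathbb E\,d(x,y)^k)^{1/k}$ over couplings.

**Proposition 16.** *Let $1<k<\infty$, and replace $\mathrm W$ by $\mathrm W_k$ in Definition 2. Then no distribution on a convex body $X\subset\mathbb R^n$ is complete.*

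*Proof.* Given $u$, take $\rho$, $\gamma$, $F$ and the grid of side $h$ as in the lower bound of Theorem 6, and fix an integer $m\ge1$. Call a grid cube *full* if each of its $m^n$ subcubes of side $h/m$ has positive $u$-mass. Apply the density theorem to $\{\rho>0\}$. It shows that, for small $h$, the cubes that are not full carry mass at most $2\gamma$ outside $F$.

Partition $X$ into cells: the sets $(Q\cap X)\setminus F$ for grid cubes $Q$, and $o(h^{-n})$ pieces of $F$ of diameter at most $\gamma h$. For small $h$ there are $N\le2|X|h^{-n}$ cells. The body contains $2N$ points at mutual distance at least $c_nh$. Let $p$ be uniform on them, and let $K$ be any filter from $p$ to $u$.

Lemma 13 gives $q$ such that $\sigma=qK-u$ has mass zero on each cell and $|\sigma|\le u$. For $q_\tau=p+\tau(q-p)$ with $0<\tau\le1$,
$$\mathrm W_k(p,q_\tau)^k\ge\tau(c_nh)^k/4. \tag{6}$$

Transport $\sigma^-$ to $\sigma^+$ within each cell. In a cell $(Q\cap X)\setminus F$ with $Q$ full, replace each move $x\to y$ by a chain $x\to z_1\to\dots\to z_l\to y$. The chain follows a path of $l\le nm$ adjacent subcubes from that of $x$ to that of $y$, and $z_i$ is drawn from $u$ conditioned on the $i$th subcube. Each step has length at most $2\sqrt n\,h/m$.

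Let $\pi$ be the measure on $X^2$ that counts all the resulting moves. Its second marginal minus its first is $\sigma$. Its first marginal is at most $Au$ for some finite $A\ge1$. For $\tau\le1/A$, move mass according to $\tau\pi$ and leave the rest of $u$ in place. This couples $u$ with $u+\tau\sigma=q_\tau K$, so
$$\mathrm W_k(u,q_\tau K)^k\le\tau h^k\Big[(nm+1)(2\sqrt n/m)^k+\gamma^k+2\gamma\,n^{k/2}\Big].$$
Since $k>1$, the bracket tends to $0$ as $m\to\infty$ and $\gamma\to0$. Comparison with (6) shows that no finite loss works for all $p$. ∎

## 4 Future Work

Theorem 7 leaves a logarithmic gap. Lemma 13 gives the finer lower bound $c_n\sup_N N^{-1/n}/e_N(u)$, and we do not know whether that bound is always tight.

For an arbitrary norm on $\mathbb R^n$, Theorem 6 and John's theorem give loss $O(n^{3/2})$. It would be interesting to know whether $O(n)$ is always possible. We have also not studied the time needed to compute a filter from a description of $p$.

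## References

M. Aliakbarpour, I. Diakonikolas and R. Rubinfeld. Differentially private identity and closeness testing of discrete distributions. arXiv:1707.05497, 2017.

R. Balka and T. Keleti. Lipschitz images and dimensions. arXiv:2308.02639, 2023.

G. Barmpalias, A. Lewis-Pye and J. Teutsch. Lower bounds on the redundancy in computations from random oracles via betting strategies with restricted wagers. *Information and Computation*, 251, 2016.

S. Deng, W. Li and X. Wu. Wasserstein identity testing. arXiv:1710.10457, 2017.

I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. In *FOCS*, 2016.

K. Do Ba, H. L. Nguyen, H. N. Nguyen and R. Rubinfeld. Sublinear time algorithms for Earth Mover's Distance. *Theory of Computing Systems*, 48, 2011.

A. Gáspár. Solution of Laczkovich's Lipschitz mapping problem. arXiv:2610.38834, 2026.

O. Goldreich. The uniform distribution is complete with respect to testing identity to a fixed distribution. ECCC TR16-015, 2016.

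S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

J. Heinonen. *Lectures on Analysis on Metric Spaces*. Springer, 2001.

B. Lee, I. Kim and C. Park. Minimax Wasserstein testing under differential privacy. arXiv:2610.14432, 2026.

R. J. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128, 1997.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
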